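# Random Observation Dates Save One Dimension: Minimax Rates for Continuous-Time Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

The Neural Jump ODE (NJ-ODE) of Herrera, Krach and Teichmann learns the conditional expectation of a diffusion from irregularly observed paths. Its convergence guarantee has no rate. We determine the best possible exponent for bounded Lipschitz coefficients in dimension $d\ge4$, without ellipticity or quantitative regularity in time. With Poisson or uniformly distributed observation dates, the minimax excess loss from $N$ paths is $N^{-2/(d+1)+o(1)}$. Two random dates per path suffice, and observing the complete paths does not improve the exponent. In contrast, if the dates lie on a fixed grid, however fine, every method has worst-case excess loss at least of order $N^{-2/(d+2)}$. The optimal predictor stitches observed increments together and shortens its steps where noise sets in.

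## 1 Introduction

Many time series are modelled by a stochastic differential equation (SDE)
$$dX_t=\mu(t,X_t)\,dt+\sigma(t,X_t)\,dW_t. \tag{1}$$
Herrera et al. (2021) showed that an NJ-ODE learns the $L^2$-optimal forecast of $X$ from paths observed at random dates. Their theorem covers Poisson dates and dates drawn from a grid alike. It leaves open how fast the error can decrease, and whether the answer depends on how the dates are drawn.

**Contribution.** We prove lower bounds that limit any quantitative version of their theorem. For their Poisson and uniform observation schemes in dimension $d\ge4$, we construct a predictor with the matching exponent. This exponent is strictly better than anything possible on a fixed grid. Irregular sampling, usually treated as an obstacle, is therefore a polynomial advantage.

**Precise statements.** The main text explains the problem and the ideas. Formal statements and all proofs are in the appendix.

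## 2 Problem statement

Let $X$ solve (1) on $[0,1]$ in $\mathbb R^d$. The unknown coefficients are bounded and Lipschitz in space, and $\sigma$ may be degenerate. The training set consists of $N$ independent paths. Each is observed at dates $0=t_0<t_1<\dots<t_n$ that are independent of $X$. The target is
$$f(s,t,x)=\mathbb E[X_t\mid X_s=x].$$
We compare two kinds of observation schemes, both with $\mathbb P(n\ge2)>0$.

- In a **uniform scheme**, given $n$, the dates $t_1,\dots,t_n$ are sorted independent uniform variables. Homogeneous Poisson processes are a special case.
- In a **grid scheme**, all dates belong to a fixed finite set.

The examples in the theory of Herrera et al. are uniform schemes. Their synthetic experiments use a grid scheme.

**Example.** A cohort study records four markers and aims at a worst-case excess loss $\delta$, with $\delta\to0$. Any fixed visit calendar needs at least of order $\delta^{-3}$ participants. With two visits at uniformly random times, $\delta^{-5/2-o(1)}$ participants suffice. Continuous monitoring still needs of order $\delta^{-5/2}$.

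## 3 Background

**Neural Jump ODE.** After an observation $x$ at time $s$, the hidden state is set to $\operatorname{jumpNN}(x)$. It then follows $\dot h_t=f_\theta(h_t,x,s,t-s)$, and the forecast is $\operatorname{outputNN}(h_t)$.

**Lipschitz regression.** For fixed $(s,t)$, the function $f(s,t,\cdot)$ is in general only Lipschitz. The minimax squared error for Lipschitz regression in $d$ variables has order $N^{-2/(d+2)}$ (Stone, 1982). To go below it, we use the Markov structure.

**Stitching.** An artificial path can be built by repeatedly appending an observed transition that starts near the current state (Lall & Sharma, 1996; Fonteneau et al., 2010).

## 4 Proposed method – adaptive stitching

Each training path with $n\ge2$ gives one *segment* $(S,Z,T,Z^+)=(S,X_S,T,X_T)$. Let $\varepsilon\approx N^{-1/(d+1)}$.

> **Algorithm 1** (outline; see Appendix D). Input: $(s,t,x)$.
>
> 1. From half of the data, estimate how the spread of $X$ started at $(s,x)$ grows. Mark the times at which it reaches a new order of magnitude.
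> 2. Cut $[s,t)$ into windows that shrink geometrically towards the marks.
> 3. Start at $x$. Repeatedly take a segment that starts near the current date and position and ends in the next window. Move to its end date and add its increment.
> 4. Output the mean endpoint of these artificial paths, which we call *runs*.

**Intuition.** The variance comes from pairs of runs that use the same segment. Consider a long window, and suppose that the noise accumulated so far has size $\Lambda$. Two runs have the same date up to $\varepsilon$ with probability about $\varepsilon$. They have the same position up to $\varepsilon$ with probability at most about $\varepsilon/\Lambda$, because the noise spreads them in at least one direction.

The windows ensure that the next segment has variance at most about $\Lambda^2$. The product of these three factors is $O(\varepsilon^2)$ for every $\Lambda$. Finally, $\varepsilon^{-(d+1)}$ paths are enough to match dates and positions to precision $\varepsilon$. On a grid this argument breaks down, because noise can set in between two grid points.

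## 5 Main result – minimax rates

**Theorem 5.1 (informal).** *Let $d\ge4$ and let $\mathcal R_N$ be the minimax excess loss.*

1. *For every uniform scheme, $\mathcal R_N=N^{-2/(d+1)+o(1)}$. An NJ-ODE with suitable data-dependent weights attains this rate.*
2. *No observation scheme has a better exponent, even if the complete training paths are revealed.*
3. *For every grid scheme, $\mathcal R_N\ge c_0N^{-2/(d+2)}$, where $c_0>0$ depends on the scheme.*

The formal statements are Theorems B.1 and E.1 and Corollary E.5.

## 6 Related work

**Neural Jump ODEs.** Consistency has been extended to path dependence (Krach et al., 2022), noisy observations (Andersson et al., 2024), input-output systems (Heiss et al., 2024) and function-valued processes (Krach et al., 2026). To our knowledge, these works give neither rates nor lower bounds.

**Statistics of diffusions.** Comte & Genon-Catalot (2020) and Huang (2026) estimate the drift from independent paths. Mohammadi et al. (2021) and Zhou & Müller (2024) treat sparse observations under structural or Gaussian assumptions. In parametric models, random dates affect the asymptotic variance (Aït-Sahalia & Mykland, 2004). The closest comparison of schemes that we know is by Chorowski & Trabs (2016). For the coefficients of a scalar ergodic diffusion, they find that random and equidistant dates give the *same* rates.

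**Stitching.** Cheikhi & Russo (2023) explain the gain from temporal consistency in finite Markov chains by the pooling of trajectories. Mou (2025) exploits ellipticity in policy evaluation for diffusions. Our variance bound is a pooling effect that holds uniformly over degenerate diffusions.

**Techniques.** The lower bounds use Assouad's method (Tsybakov, 2009). Appendix C uses a Cameron–Martin shift in the spirit of Bismut (1981), and energy estimates for Lipschitz $\sigma$ of the kind found in Le Bris & Lions (2008).

## 7 Conclusion

For $d\ge4$ and uniform schemes, the consistency theorem of Herrera et al. can be strengthened to the exponent $2/(d+1)$ by a suitable choice of weights, and no further. No fixed grid permits this exponent. We do not settle $d\le3$ or remove the factor $N^{o(1)}$. Our NJ-ODE is fitted to the stitched predictor, and it remains open whether minimizing the original empirical loss attains the same rate.

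# Appendix

## A Setup

### A.1 Stochastic process $X$

Fix $L>0$. Let $W$ be a $d$-dimensional Brownian motion and $X_0=0$. The class $\mathcal C$ consists of all pairs $(\mu,\sigma)$ that are bounded by $L$ and $L$-Lipschitz in $x$, in Euclidean and Frobenius norm. As in Herrera et al., $\mu$ is continuous in $t$ uniformly in $x$, and $\sigma$ is càdlàg in $t$. All these processes satisfy their assumptions. The constants $C$ and $c_0$ are uniform over $\mathcal C$ and may change from line to line.

Let $p_r$ be the law of $X_r$, and let $X^{r,y}$ be the solution flow started at $(r,y)$. For $r\le r'$ and $q\ge2$ we use the standard estimates (Kunita, 1984, Chapter II)
$$\|X^{r,y}_{r'}-y\|_q\le C_q\sqrt{r'-r}, \tag{2}$$
$$\|(X^{r,y}_{r'}-y)-(X^{r,z}_{r'}-z)\|_q\le C_q\sqrt{r'-r}\,|y-z|, \tag{3}$$
$$\big\||X^{r,y}_{r'}-X^{r,z}_{r'}|^{-1}\big\|_q\le C_q|y-z|^{-1}. \tag{4}$$
The function $f$ is Lipschitz in $(t,x)$ and $\frac12$-Hölder in $s$, and $|f(s,t,x)-x|\le L(t-s)$. We set $f(s,t,x)=x$ for $t\le s$. We write $B(y,\rho)$ for closed balls and $\mathcal W_1,\mathcal W_2$ for Wasserstein distances.

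### A.2 Objective function

Let $\Pi$ be a prediction process adapted to the observations of a new path. The objective of Herrera et al. is
$$\Psi(\Pi)=\mathbb E\Big[\frac1n\sum_{i=1}^n\big(|X_{t_i}-\Pi_{t_i}|+|\Pi_{t_i}-\Pi_{t_i-}|\big)^2\Big],$$
where an empty average is zero. Its minimizer is the conditional expectation process $\hat X$. The triangle inequality and orthogonality give
$$\Psi(\Pi)-\Psi(\hat X)\ge\mathbb E\Big[\frac1n\sum_{i=1}^n|\Pi_{t_i-}-f(t_{i-1},t_i,X_{t_{i-1}})|^2\Big], \tag{5}$$
with equality if $\Pi_{t_i}=X_{t_i}$ for all $i$. We define
$$\mathcal R_N=\inf_\Pi\ \sup_{(\mu,\sigma)\in\mathcal C}\ \mathbb E[\Psi(\Pi)-\Psi(\hat X)].$$
The infimum is over all rules that construct $\Pi$ from the training set, and the outer expectation is over that set.

## B Lower bounds

**Theorem B.1.** *Let $d\ge2$ and $\mathbb P(n\ge2)>0$.*

*(i) $\mathcal R_N\ge c_0N^{-2/(d+1)}$, even if the complete training paths are available.*

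*(ii) For a grid scheme, $\mathcal R_N\ge c_0N^{-2/(d+2)}$.*

In (i), one coordinate carries the noise that hides the drift. In (ii), the drift and the noise act one after the other between two grid points, so the drift can depend on all coordinates.

*Proof.* Choose $0<a\le a'<b\le1$ such that
$$\mathsf E=\{n\ge2,\ a\le t_1\le a',\ t_2\ge b\}$$
has positive probability. In case (ii), take $a=a'$ and $b$ to be consecutive grid points. Put $b'=(a'+b)/2$, and fix a continuous nonzero $\psi:[0,1]\to[0,1]$ supported in $(a',b')$.

Let $k=d-1$ in case (i) and $k=d$ in case (ii). Write $\bar x$ for the first $k$ coordinates of $x$. Fix a smooth nonzero $\varphi\ge0$ supported in $(0,1)^k$, with $\varphi,|\nabla\varphi|\le L$. Divide $[0,1]^k$ into cubes $Q_j=x_j+[0,h]^k$. For a binary vector $\omega$ set
$$\mu_\omega(t,x)=\psi(t)\sum_j\omega_j\,h\,\varphi\big((\bar x-x_j)/h\big)\,e_d.$$
Let $\varsigma=L/\sqrt d$, and take $\sigma=\varsigma I$ on $[0,a)$. In case (i), take $\sigma=\varsigma e_de_d^\top$ on $[a,1]$. In case (ii), take $\sigma=0$ on $[a,b')$ and $\sigma=\varsigma I$ on $[b',1]$. These coefficients belong to $\mathcal C$.

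The law of $X$ on $[0,a']$ does not depend on $\omega$. For $s\in[a,a']$, the vector $\bar X_s=\bar X_a$ is a nondegenerate Gaussian. For such $s$, for $t\ge b$ and for $\bar x\in Q_j$,
$$f_\omega(s,t,x)=x+\omega_j\,h\,\Phi\big((\bar x-x_j)/h\big)\,e_d.$$
Here $\Phi$ is continuous, nonzero and independent of $h$. In case (i), $\Phi=\varphi\int\psi$. In case (ii), it is the displacement under the flow of $\psi\varphi e_d$, by scaling.

Let $\omega,\omega'$ differ only at $j$. The Kullback–Leibler divergence for one path is at most $Ch^{k+2}$. In case (i), this is Girsanov's formula for the last coordinate. In case (ii), the observations are determined by the dates, $X|_{[0,a]}$, $X_b$ and the increments after $b$. Only the conditional law of $X_b$ depends on $\omega$, and it is Gaussian with mean $f_\omega(a,b,X_a)$ and covariance $\varsigma^2(b-b')I$.

By Pinsker's inequality, we can choose $h\asymp N^{-1/(k+2)}$ so that the two laws of the training set have total variation distance at most $1/2$. Fix test dates in $\mathsf E$ and a test path up to $a'$ with $\bar X_a\in Q_j$. The mean squared errors of $\Pi_{t_2-}$ under $\omega$ and $\omega'$ then sum to at least $\frac14h^2\Phi((\bar X_a-x_j)/h)^2$. Average over $\omega$ and integrate over the test path and dates. By (5), the risk is at least $c_0h^2\,\mathbb E[\mathbf 1_{\mathsf E}/n]$. ∎

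## C Regularity of degenerate diffusions

Fix $(s,x)$. In this section only, $X$ means $X^{s,x}$. Let $\nu_r$ be the law of $X_r^{s,x}$, let $\xi$ solve $\dot\xi_r=\mu(r,\xi_r)$ with $\xi_s=x$, and define the *accumulated noise* by
$$\Lambda(r)^2=\int_s^r|\sigma(v,\xi_v)|^2\,dv.$$

### C.1 Noise spreads the paths

**Lemma C.1.** *(a) $\|\sup_{v\le r}|X_v-\xi_v|\|_q\le C_q\Lambda(r)$ for every $q\ge2$.*

*(b) For every $\beta\in(0,1)$, $y\in\mathbb R^d$ and $\rho>0$, we have $\nu_r(B(y,\rho))\le C_\beta(\rho/\Lambda(r))^\beta$.*

*Proof.* Part (a) follows from the Burkholder–Davis–Gundy and Gronwall inequalities.

For (b), we may assume that $M=\Lambda(r)/\rho$ is large. Put $\eta=(1-\beta)/6$ and $A=M^\eta$. Call an event *rare* if its probability is $O(M^{-q})$ for every $q$.

Cut $[s,r]$ into $\lceil A\rceil$ equal pieces $J_j=[r_j,r_{j+1}]$. Let $\xi^j$ solve the ODE from $(r_j,X_{r_j})$, and put $\lambda_j^2=\int_{J_j}|\sigma(v,\xi^j_v)|^2dv$. By (a), outside a rare event, $|X_{r_{j+1}}-\xi^j_{r_{j+1}}|\le A\lambda_j$ for all $j$. Then $|\xi^j-\xi|\le CA\sum_{i<j}\lambda_i$ on $J_j$, and hence $\Lambda(r)\le CA^2\max_j\lambda_j$.

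Fix $j$ and condition on a past up to $r_j$ for which $\lambda:=\lambda_j\ge\Lambda(r)/(CA^2)$. It suffices to prove
$$\mathbb P(X_r\in B(y,\rho))\le C(A^4/M)^{1-\eta}, \tag{6}$$
because summing over $j$ then gives $CM^{6\eta-1}=CM^{-\beta}$.

Choose a unit vector $e$ with $\lambda_e^2:=\int_{J_j}|\sigma(v,\xi_v^j)^\top e|^2dv\ge\lambda^2/d$. Put $k_v=\mathbf 1_{J_j}(v)\,\sigma(v,\xi^j_v)^\top e/\lambda_e$, so that $\int|k|^2=1$ and $\int|k|\le A^{-1/2}$. For $a\in[0,1]$, let $X^a$ be the solution driven by $dW+ak\,dv$. As in (a),
$$\Big\|\sup_{J_j}|X^a-\xi^j|\Big\|_q\le C_q\lambda,\qquad\Big\|\sup_{J_j}|X^a-X^{a'}|\Big\|_q\le C_q\lambda|a-a'|.$$
Inserting these bounds in the equation for $X^a-X^{a'}$ gives
$$\Big\|X^a_{r_{j+1}}-X^{a'}_{r_{j+1}}-(a-a')\int_{J_j}\sigma(v,\xi_v^j)k_v\,dv\Big\|_q\le C_qA^{-1/2}\lambda|a-a'|.$$
The $e$-component of the integral is $\lambda_e$. Markov's inequality, together with (4) on $[r_{j+1},r]$, shows that outside a rare event
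$$|X^a_r-X^{a'}_r|\ge c_0\Lambda(r)A^{-3}|a-a'|.$$

Let $a$ range over $1/G,2/G,\dots,1$, where $G=\lfloor M/A^4\rfloor$. Outside a rare event, the points $X_r^a$ are at mutual distance at least $c_0A\rho>2\rho$. So at most one of them lies in $B(y,\rho)$, and some $a$ satisfies $\mathbb P(X^a_r\in B(y,\rho))\le C/G$. The Cameron–Martin density of this shift has bounded moments of all orders. Hölder's inequality gives (6). ∎

### C.2 Small errors in the date are harmless on average

Moving a date by $\tau$ can change a forecast by order $\sqrt\tau$. The next two lemmas show that the average change is only of order $\tau$, up to logarithms.

**Lemma C.2.** *Let $c$ range over disjoint intervals of length $\tau\le1/2$ in $[s,1]$, and put $w_c=\sup_{r,r'\in c}\mathcal W_2(\nu_r,\nu_{r'})$. Then*
$$\sum_cw_c^2\le C\tau\log(1/\tau),\qquad\sum_cw_c\le C\sqrt{\log(1/\tau)}.$$

*Proof.* There are at most $1/\tau$ intervals. So the second bound follows from the first, and we may change every $\nu_r$ by $C\tau$ in $\mathcal W_2$. We start from $\mathcal N(x,\tau^2I)$, mollify the coefficients finely, and append a small multiple of $I$ to the columns of $\sigma$. The density $\rho$ is then smooth, with two-sided Gaussian bounds and Gaussian bounds on its derivatives. This justifies the integrations by parts below.

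With $a=\sigma\sigma^\top$, the Fokker–Planck equation reads
$$\partial_r\rho+\operatorname{div}(\rho V)=0,\qquad V=\mu-\tfrac12\operatorname{div}a-\tfrac12a\nabla\log\rho.$$
Put $H=-\int\rho\log\rho$ and $\mathcal I=\int|\sigma^\top\nabla\rho|^2/\rho$. Then
$$H'=\int\rho\operatorname{div}\mu+\frac12\int\operatorname{div}a\cdot\nabla\rho+\frac12\mathcal I.$$
For each column $b$ of $\sigma$, two integrations by parts give
$$\int\operatorname{div}(bb^\top)\cdot\nabla\rho=2\int(b\cdot\nabla\rho)\operatorname{div}b+\int\rho\,\big[(\operatorname{div}b)^2-\operatorname{tr}((Db)^2)\big].$$
Only first derivatives of $b$ appear. Hence $H'\ge\mathcal I/2-C\sqrt{\mathcal I}-C\ge\mathcal I/4-C$.

We have $H(s)\ge-d\log(1/\tau)$, and $H(1)\le C$ because the variance is bounded. Therefore $\int_s^1\mathcal I\,dr\le C\log(1/\tau)$. The continuity equation bounds the $\mathcal W_2$-speed by $\|V\|_{L^2(\rho)}$ (Ambrosio et al., 2008, Theorem 8.3.1). Thus $w_c^2\le C\tau\int_c(1+\mathcal I)\,dr$, and we sum over $c$. ∎

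**Lemma C.3.** *Let $g$ be $1$-Lipschitz and $v(r,y)=\mathbb Eg(X^{r,y}_{t'})$. Let $c$ range over disjoint intervals of length $\tau\le1/2$ in $[s,t']$, and put $O_c(y)=\sup_{r,r'\in c}|v(r,y)-v(r',y)|$. Then*
$$\sum_c\ \sup_{r\in c}\int O_c\,d\nu_r\le C\log^2(1/\tau).$$

*Proof.* Each $O_c$ is $C$-Lipschitz. Mollifying $\mu,\sigma,g$ in space at scale $\tau$ changes $v$ and $\nu_r$ by at most $C\tau$, so it changes the sum by at most $C$. We also mollify in time, at an arbitrarily fine scale. Differentiating the flow gives $|D^jv|\le C\tau^{1-j}$ for $j=1,2,3$.

The backward Kolmogorov equation yields
$$|\partial_rv|\le F:=C(1+|D^2v\,\sigma|),$$
and $F$ is $C\tau^{-2}$-Lipschitz in space. Differentiate that equation once in space. This shows that the bounded process $\nabla v(r,X_r)$ has diffusion coefficient $D^2v\,\sigma$ and drift bounded by $CF$. Itô's formula for its squared norm gives
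$$\mathbb E\int_s^{t'}|D^2v\,\sigma|^2(r,X_r)\,dr\le C+C\,\mathbb E\int_s^{t'}F(r,X_r)\,dr.$$
By Cauchy–Schwarz, $\mathbb E\int_s^{t'}F(r,X_r)\,dr\le C$.

Write $c^-$ for the left endpoint of $c$. Let $A_j$ be the sum of $\int O_c\,d\nu_{c^-}$ over the intervals obtained by halving the given ones $j$ times. For the halves $c_1,c_2$ of $c$ we have $O_c\le O_{c_1}+O_{c_2}$. Lemma C.2 therefore gives
$$A_j\le A_{j+1}+C\sqrt{\log(2^j/\tau)}.$$
After $j=O(\log(1/\tau))$ halvings, the intervals have length at most $\tau^4$. Then, by (2),
$$A_j\le\sum_c\int_c\mathbb EF(r,X_{c^-})\,dr\le C+C\tau^{-2}\tau^2\le C.$$
Thus $A_0\le C\log^2(1/\tau)$. One more application of Lemma C.2 replaces $c^-$ by any $r\in c$. ∎

## D The stitched predictor

From now on, $d\ge4$, the scheme is uniform and $N$ is large. Fix $\gamma\in(0,1/10)$. Let $\varepsilon$ be the smallest power of two such that
$$N\ge\kappa^{13}\varepsilon^{-(d+1)},\qquad\text{where }\kappa:=\varepsilon^{-\gamma}.$$
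Put $m=\lceil\kappa^{12}\rceil$.

From each path with $n\ge2$, select two of the dates $t_1,\dots,t_n$ at random. This gives a segment $(S,Z,T,Z^+)$, where $(S,T)$ is uniform on $\{S<T\}$ and independent of the path. The first $\lfloor N/2\rfloor$ paths form the *pilot sample*, and the others form the *main sample*.

A *window* is a half-open dyadic interval $I\subset[0,1]$ of length at least $\varepsilon^2$. Its *cells* are its $1/\varepsilon$ equal subintervals, and $\sum_{c\subset I}$ runs over them. Put
$$n_I=\big\lceil(\sqrt{|I|}/\varepsilon)^d\big\rceil.$$
Fix $s<t$ in $\varepsilon^2\mathbb Z\cap[0,1]$ and $x\in\mathbb R^d$.

**Marks.** For $r\in\varepsilon\mathbb Z\cap[s+\varepsilon,1-\varepsilon]$, retain the pilot segments with
$$S\in[s,s+\varepsilon],\qquad T\in[r,r+\varepsilon],\qquad|Z-x|\le2\kappa\sqrt\varepsilon.$$
Let $\hat\Lambda(r)$ be the diameter of the set of their endpoints $Z^+$. For $r\in[s,1]$ define
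$$\ell(r)=\min\Big\{1,\ \kappa^3\sqrt\varepsilon+\max_{r'\le r}\hat\Lambda(r')\Big\},$$
where empty diameters and maxima are zero. The *marks* are $s$, $t$, and those of the times $\min\{r:\ell(r)\ge\kappa^{-i}\}$, for integers $0\le i\le1/\gamma$, that lie in $[s,t]$.

**Windows.** Consider the windows in $[s,t)$ whose length either equals $\varepsilon^2$ or is at most their distance to the marks. The maximal ones form a Whitney partition $I_0,\dots,I_K$ of $[s,t)$, listed from left to right. None has a mark in its interior, and $|I_0|=|I_K|=\varepsilon^2$.

By maximality, $I_k$ is at distance less than $3|I_k|$ from a mark. So adjacent lengths differ by a factor of at most two, and each length occurs at most $C_\gamma$ times. With $\Delta_k:=|I_{k-1}|$, this gives
$$K\le C_\gamma\log(1/\varepsilon),\qquad\sum_{k=1}^K\sqrt{\Delta_k}\le C_\gamma. \tag{7}$$

**Runs.** For a cell $c$ of $I_{k-1}$, the *bin* $(k,c)$ holds the first $m\,n_{I_{k-1}}$ main segments with $S\in c$ and $T\in I_k$. They are split into $m$ blocks of equal size.

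A run starts at $Y_0=x$, with $T_0$ uniform on $I_0$. At step $k=1,\dots,K$, let $c_k$ be the cell of $I_{k-1}$ containing $T_{k-1}$. Draw a block label uniformly from $\{1,\dots,m\}$. In that block of bin $(k,c_k)$, choose the segment $(S_k,Z_k,T_k,Z_k^+)$ whose starting position is closest to $Y_{k-1}$, breaking ties by index. Set
$$Y_k=Y_{k-1}+Z_k^+-Z_k,\qquad R_k=|Z_k-Y_{k-1}|.$$

**Output.** Let $\hat{\mathbb E}$ denote expectation over $T_0$ and the labels, with the data fixed. Define $\tilde f(s,t,x)$ as the projection of $\hat{\mathbb E}Y_K$ onto $B(x,L(t-s))$. If some bin cannot be filled, set $\tilde f(s,t,x)=x$.

On the lattice $(\varepsilon^2\mathbb Z\cap[0,1])^2\times\varepsilon\mathbb Z^d$, let $\hat f=\tilde f$ if $s<t$ and $|x|\le\kappa$, and let $\hat f=x$ otherwise. Extend $\hat f$ by multilinear interpolation.

## E Theoretical convergence results

**Theorem E.1.** *Let $d\ge4$ and let the scheme be uniform. For every $\delta>0$ there are $\gamma>0$ and $C$ such that*
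$$\sup_{(\mu,\sigma)\in\mathcal C}\ \sup_{0\le s\le t\le1}\mathbb E\big|\hat f(s,t,X_s)-f(s,t,X_s)\big|^2\le CN^{-2/(d+1)+\delta},$$
*where $X$ is a new independent path.*

We first show that the windows follow the growth of the noise and that nearby segments are available. One run then controls the bias, and two runs control the variance.

We write $a\lesssim b$ if $a\le C\kappa^{C_0}b$, where $C_0$ depends only on $d$. In particular, $C_0$ does not depend on $\gamma$. An event is *negligible* if its probability is $O(\varepsilon^q)$ for every $q$. Unions of polynomially many such events are negligible.

### E.1 The windows follow the noise

Put $\bar\Lambda=\Lambda+\sqrt\varepsilon$. Call the partition *regular* if $\bar\Lambda(\sup I_k)\le\kappa^6\bar\Lambda(\inf I_k)$ for all $k$.

**Lemma E.2.** *If $p_s(B(x,\sqrt\varepsilon))\ge\varepsilon^{d-1}$, the partition is regular outside a negligible event.*

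*Proof.* For each pilot path $X$, let $\tilde X$ be the solution from $(s,x)$ driven by the same Brownian motion. Fix $r$. By (2), (3) and Lemma C.1(a), outside a negligible event, every pilot path with dates in the required intervals satisfies
$$|Z-X_s|,\ |Z^+-X_r|\le\kappa\sqrt\varepsilon,\qquad|X_r-\tilde X_r|\le\kappa|X_s-x|,\qquad|\tilde X_r-\xi_r|\le\kappa\Lambda(r).$$
Every retained segment then has $|Z^+-\tilde X_r|\le4\kappa^2\sqrt\varepsilon$. Moreover, all paths with the required dates and $|X_s-x|\le\sqrt\varepsilon$ are retained.

The number of the latter paths is binomial with mean at least $c_0N\varepsilon^{d+1}\ge c_0\kappa^{13}$. So it exceeds $\kappa$ outside a negligible event. Their values $\tilde X_r$ are independent with law $\nu_r$. By Lemma C.1(b), if $\Lambda(r)>0$, every ball of radius $c_0\Lambda(r)$ has $\nu_r$-mass at most $1/2$. Hence, outside a negligible event,
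$$c_0\Lambda(r)-8\kappa^2\sqrt\varepsilon\le\hat\Lambda(r)\le2\kappa\Lambda(r)+8\kappa^2\sqrt\varepsilon.$$

Since $\Lambda$ is nondecreasing and $\frac12$-Hölder, it follows that $\kappa^{-1}\bar\Lambda\le\ell\le\kappa^4\bar\Lambda$ on $[s,1]$. No $I_k$ has a mark in its interior, so $\ell$ grows by a factor of at most $\kappa$ on it. The claim follows by continuity of $\Lambda$. ∎

### E.2 Nearby segments are available

For a cell $c$ of $I$, the starting positions in its bin have law $\bar p_c=|c|^{-1}\int_cp_r\,dr$. Let $G_c(y)$ be the expected distance from $y$ to the nearest of $n_I$ independent samples from $\bar p_c$. This function is $1$-Lipschitz. Define
$$\Gamma_s(x)=\max_{I\subset[s,1]}\ \sqrt{|I|}\ \varepsilon\sum_{c\subset I}\mathbb E\,G_c(X^{s,x}_{c^-}),$$
which is $C$-Lipschitz in $x$. The maximum over all windows is needed because the partition depends on $x$.

**Lemma E.3.** $\mathbb E\,\Gamma_s(X_s)^2\lesssim\varepsilon^2$.

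*Proof.* Fix a window length $\Delta$, and put $h=\varepsilon/\sqrt\Delta\in[\varepsilon,1]$. There are $O(\log(1/\varepsilon))$ lengths. By Jensen's inequality, it suffices to prove
$$\mathbb E\max_{|I|=\Delta}\varepsilon\sum_{c\subset I}G_c(X_{c^-})^2\lesssim h^2.$$
We use
$$G_c(y)^2\le\int_0^\infty2\rho\,\big(1-\bar p_c(B(y,\rho))\big)^{n_I}d\rho.$$
The range $\rho<h$ contributes at most $h^2$. The range $\rho>\kappa$ contributes $O(\varepsilon^2)$ in expectation, even after summing over all cells, by (2).

Put $\alpha=\kappa h^d$. If $\bar p_c(B(y,\rho))\ge\alpha/2$, the power in the integral is at most $e^{-\kappa/2}$. It therefore suffices to show, for $h\le\rho\le\kappa$, that
$$\mathbb E\max_{|I|=\Delta}\varepsilon\sum_{c\subset I}\mathbf 1\{\bar p_c(B(X_{c^-},\rho))<\alpha/2\}\lesssim h^2/\rho^2. \tag{8}$$

*Step 1: a typical path is never isolated.* Let $\mathcal T$ be the set of left endpoints of the cells. Let $\mathcal G_r$ be generated by the increments of $W$ after $r$. Partition $\mathbb R^d$ into cubes $Q$ of diameter $\rho/(2\kappa)$, and put
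$$\pi_r(Q)=\mathbb P(X_1\in Q\mid\mathcal G_r)=p_r\{z:X_1^{r,z}\in Q\}.$$
The event that $r$ is the largest element of $\mathcal T$ with $\pi_r(Q)\le2\alpha$ belongs to $\mathcal G_r$. Summing over $r$ gives
$$\mathbb P\Big(X_1\in Q,\ \min_{r\in\mathcal T}\pi_r(Q)\le2\alpha\Big)\le2\alpha.$$
The event $|X_1|>\kappa$ is negligible, and at most $C(\kappa^2/\rho)^d$ cubes meet $B(0,\kappa)$. So the cube containing $X_1$ has $\pi_r(Q)>2\alpha$ for all $r\in\mathcal T$, outside an event of probability $\lesssim h^2/\rho^2$.

By (4) and Markov's inequality, outside a negligible event,
$$p_r\{z:|X_1^{r,z}-X_1|<|z-X_r|/\kappa\}\le\alpha\qquad\text{for all }r\in\mathcal T.$$
Any other $z$ that the flow sends into the cube of $X_1$ satisfies $|z-X_r|\le\rho/2$. Hence, outside an event of probability $\lesssim h^2/\rho^2$,
$$p_r(B(X_r,\rho/2))>\alpha\qquad\text{for all }r\in\mathcal T. \tag{9}$$

*Step 2: passing from $p_{c^-}$ to $\bar p_c$.* Let $w_c$ be as in Lemma C.2, for the process started at $(0,0)$. By convexity, $p:=p_{c^-}$ and $\bar p_c$ have a coupling with mean squared displacement at most $w_c^2$. Let $p'$ be the part of $p$ that it moves farther than $\rho/2$. The mass of $p'$ is at most $4w_c^2/\rho^2$, and
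$$\bar p_c(B(y,\rho))\ge(p-p')(B(y,\rho/2)).$$

Call $y$ *bad for $c$* if $p'(B(y,\rho/2))>\frac12p(B(y,\rho/2))$. By Fubini's theorem,
$$p(\text{bad})\le2\int p'(dz)\int_{B(z,\rho/2)}\frac{p(dy)}{p(B(y,\rho/2))}\le\frac{Cw_c^2}{\rho^2}.$$
The inner integral is bounded by covering $B(z,\rho/2)$ with $C$ sets of diameter $\rho/2$. Summing over the cells of all windows of length $\Delta$, Lemma C.2 gives
$$\varepsilon\sum_c\mathbb P(X_{c^-}\text{ is bad for }c)\lesssim\varepsilon^2\Delta/\rho^2\le h^2/\rho^2.$$
If (9) holds and $X_{c^-}$ is not bad for $c$, the indicator in (8) vanishes. This proves (8). ∎

### E.3 Bias and variance

**Proposition E.4.** *Let $s<t$ be lattice dates, let $x\in\mathbb R^d$, and put $\bar\varepsilon=\varepsilon+\Gamma_s(x)$. Then*
$$\mathbb E|\tilde f(s,t,x)-f(s,t,x)|^2\lesssim\bar\varepsilon^2+\varepsilon\,\mathbf 1\{p_s(B(x,\sqrt\varepsilon))<\varepsilon^{d-1}\}.$$

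*Proof.* Condition on the pilot sample, which fixes the partition. The number of main segments eligible for bin $(k,c)$ is binomial with mean at least $c_0\kappa^{13}\Delta_k^2\varepsilon^{-d}$. Since $d\ge4$, the number required is
$$m\,n_{I_{k-1}}\le4\kappa^{12}\Delta_k^{d/2}\varepsilon^{-d}\le4\kappa^{12}\Delta_k^2\varepsilon^{-d}.$$
So all bins are filled outside a negligible event. The error of $\tilde f$ is bounded, and the projection only reduces it. We may therefore extend the main sample to an infinite sequence and estimate $\hat{\mathbb E}Y_K-f(s,t,x)$.

All segments in all bins are now independent. The nearest neighbour is selected by starting position alone. Consequently $T_k$ is uniform on $I_k$ and independent of $(T_{k-1},Y_{k-1},S_k,Z_k)$. Given all five of these variables, $Z_k^+$ has the law of $X^{S_k,Z_k}_{T_k}$. Also, $T_k-S_k\le3\Delta_k$. Below, $\mathbb E$ averages over both the main sample and the runs.

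*Step 1: the law of one run.* Put
$$e_k=\sup_{r\in I_k}\mathcal W_1\big(\operatorname{Law}(Y_k\mid T_k=r),\nu_r\big).$$
By (2), $e_0\le C\varepsilon$. Since $G_c$ is $1$-Lipschitz, Lemma C.2 gives
$$\mathbb ER_k=\mathbb EG_{c_k}(Y_{k-1})\le\Gamma_s(x)/\sqrt{\Delta_k}+e_{k-1}+C\varepsilon\log(1/\varepsilon).$$

Fix $r\in I_k$ and a $1$-Lipschitz function $g$. Let $v(r',y)=\mathbb Eg(X_r^{r',y})$, and put $v_c^+(y)=\sup_{r'\in c}v(r',y)$ for the cells $c$ of $I_{k-1}$. By (3), $v_c^+$ is $(1+C\sqrt{\Delta_k})$-Lipschitz and
$$\mathbb E[g(Y_k)\mid T_k=r]\le\mathbb Ev^+_{c_k}(Y_{k-1})+C\sqrt{\Delta_k}\,\mathbb ER_k.$$
The supremum over the cell covers any dependence of $S_k$ on $Y_{k-1}$.

Given $T_{k-1}=r'$, replace the law of $Y_{k-1}$ by $\nu_{r'}$. This costs at most $(1+C\sqrt{\Delta_k})e_{k-1}$. For $r'\in c$, the Markov property gives
$$\int v_c^+\,d\nu_{r'}\le\int g\,d\nu_r+\int O_c\,d\nu_{r'}.$$
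We average over $r'\in I_{k-1}$, apply Lemma C.3, and take the supremum over $g$ and $r$:
$$e_k\le(1+C\sqrt{\Delta_k})\,e_{k-1}+C\Gamma_s(x)+C\varepsilon\log^2(1/\varepsilon).$$
By (7), and since $t-T_K\le\varepsilon^2$,
$$e_k\lesssim\bar\varepsilon,\qquad\sqrt{\Delta_k}\,\mathbb ER_k\lesssim\bar\varepsilon,\qquad|\mathbb EY_K-f(s,t,x)|\lesssim\bar\varepsilon. \tag{10}$$

*Step 2: two runs.* Let $Y'$ be a second run on the same data, with its own starting date and labels. Primes denote its variables. We use three events:

- $\mathsf F_j$: step $j$ is the first step with $c_j=c_j'$.
- $\mathsf M=\bigcup_j\mathsf F_j$: the runs visit a common bin.
- $\mathsf C_j$: the runs use the same segment at step $j$.

Replace the bins visited by $Y$ with fresh copies, and let $Y''$ be the run on these data with the starting date and labels of $Y'$. The unvisited bins keep their law given $Y$ and its bins. So $Y''$ is an independent copy of $Y$. It agrees with $Y'$ up to the state $(T'_{j-1},Y'_{j-1})$ on $\mathsf F_j$, and throughout on $\mathsf M^c$. In particular, $\mathsf M=\{c_j=c_j''\text{ for some }j\}$.

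Each $c_j''$ is uniform among $1/\varepsilon$ cells. Hence, for every nonnegative function $\zeta$ of the first run,
$$\mathbb P(\mathsf F_j)\le\varepsilon,\qquad\mathbb E[\zeta\,\mathbf 1_{\mathsf M}]\le K\varepsilon\,\mathbb E\zeta. \tag{11}$$

*Step 3: decomposing the error.* Let $u(r,y)=f(r,t,y)$, and define
$$M_k=u(T_k,Y_k)-\mathbb E[u(T_k,Y_k)\mid T_{k-1},Y_{k-1},S_k,Z_k,T_k],\qquad D=Y_K-u(s,x)-\sum_kM_k.$$
The two runs are independent given the data, so
$$\mathbb E|\hat{\mathbb E}Y_K-u(s,x)|^2\le(K+1)\Big(\mathbb E[D\cdot D']+\sum_k\mathbb E[M_k\cdot M_k']\Big). \tag{12}$$

By (2) and (3), the conditional expectation in $M_k$ is within $C\sqrt{\Delta_k}\min(1,R_k)$ of $u(S_k,Y_{k-1})$. This in turn is within $C\sqrt\varepsilon$ of $u(T_{k-1},Y_{k-1})$. Telescoping gives
$$|D|\le C\varepsilon+C\sum_k\big(\sqrt\varepsilon+\min(1,\sqrt{\Delta_k}R_k)\big).$$
By (10), $\mathbb E|D|^2\lesssim\bar\varepsilon$ and $|\mathbb ED|\lesssim\bar\varepsilon$. Both $(Y,Y')$ and $(Y,Y'')$ are exchangeable pairs. Cauchy–Schwarz and (11) therefore yield
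$$\mathbb E[D\cdot D']=|\mathbb ED|^2+\mathbb E[D\cdot(D'-D'')\mathbf 1_{\mathsf M}]\le|\mathbb ED|^2+2K\varepsilon\,\mathbb E|D|^2\lesssim\bar\varepsilon^2. \tag{13}$$

*Step 4: the noise of one segment.* Condition on the starting dates and labels of both runs, on all bins of earlier steps, and on the triples $(S,Z,T)$ of all segments of step $k$. This determines $\mathsf C_k$. The variables $M_k,M_k'$ are conditionally centred, and conditionally independent off $\mathsf C_k$. With $V_k$ the conditional second moment of $M_k$, exchangeability gives
$$\mathbb E[M_k\cdot M_k']\le\mathbb E[V_k\mathbf 1_{\mathsf C_k}].$$

Put $\Lambda_k=\Lambda(\sup I_k)$. Compare the segment with the solution started at $(S_k,\xi_{S_k})$. By (2), (3) and Lemma C.1(a),
$$V_k\le C\min\{\Delta_k,\ \Lambda_k^2+\Delta_k|Z_k-\xi_{S_k}|^2\}.$$
Define
$$v_k=\min(\Delta_k,\Lambda_k^2),\qquad\zeta_k=\sqrt{\Delta_k}R_k+\big(|Y_{k-1}-\xi_{T_{k-1}}|-\kappa\Lambda_k\big)_++\varepsilon.$$
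Since $|S_k-T_{k-1}|\le\varepsilon$, we have $V_k\le C\kappa^2v_k+C\min(1,\zeta_k^2)\le C\kappa^2v_k+C\zeta_k$. By (10) and Lemma C.1(a), $\mathbb E\zeta_k\lesssim\bar\varepsilon$. As $\mathsf C_k\subset\mathsf M$, (11) implies
$$\mathbb E[M_k\cdot M_k']\lesssim v_k\,\mathbb P(\mathsf C_k)+\varepsilon\bar\varepsilon. \tag{14}$$

*Step 5: the probability of sharing a segment.* Suppose that $\mathsf C_k$ and $\mathsf F_j$ occur, so that $j\le k$. There are two cases.

- The runs share their segments at all steps $j,\dots,k$. Then their labels agree at steps $j+1,\dots,k$. This has probability $m^{-(k-j)}$, independently of $\mathsf F_j\cap\mathsf C_j$.
- They use different segments at some step $i\in[j,k)$, but $c_{i+1}=c'_{i+1}$. Different segments have independent uniform end dates. So for each pair $(j,i)$ this has probability at most $\varepsilon\,\mathbb P(\mathsf F_j)\le\varepsilon^2$.

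Therefore
$$\mathbb P(\mathsf C_k)\le K^2\varepsilon^2+\sum_{j\le k}m^{-(k-j)}\,\mathbb P(\mathsf F_j\cap\mathsf C_j). \tag{15}$$

On $\mathsf C_j$ we have $|Y_{j-1}-Y'_{j-1}|\le R_j+R_j'$. By exchangeability and Step 2,
$$\mathbb P(\mathsf F_j\cap\mathsf C_j)\le2\,\mathbb P\big(c_j=c_j'',\ |Y_{j-1}-Y''_{j-1}|\le2R_j\big).$$
By an optimal coupling, attach to $Y$ a variable $U$ that has law $\nu_{T_{j-1}}$ given $T_{j-1}$ and satisfies $\mathbb E|U-Y_{j-1}|\le e_{j-1}$. Put $\varrho=2R_j+|U-Y_{j-1}|$. Define $U'',\varrho''$ for $Y''$ independently in the same way.

The last event implies $|U-U''|\le\varrho+\varrho''$. Put $\lambda_j=\Lambda(\inf I_{j-1})$. Exchangeability, independence, Lemma C.1(b) and Jensen's inequality give
$$\mathbb P(\mathsf F_j\cap\mathsf C_j)\le4\,\mathbb P\big(c_j=c_j'',\ |U-U''|\le2\varrho\big)\le C\varepsilon\,(\mathbb E\varrho/\lambda_j)^{1-\gamma}.$$
By (10), $\mathbb E\varrho\lesssim\bar\varepsilon/\sqrt{\Delta_j}$. Since $\bar\varepsilon/(\sqrt{\Delta_j}\lambda_j)\ge\varepsilon/L$, replacing the exponent $1-\gamma$ by $1$ costs at most a factor $C\kappa$. Together with $\mathbb P(\mathsf F_j)\le\varepsilon$, this shows
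$$\big(\varepsilon+\sqrt{\Delta_j}\,\lambda_j\big)\,\mathbb P(\mathsf F_j\cap\mathsf C_j)\lesssim\varepsilon\bar\varepsilon, \tag{16}$$
also when $\lambda_j=0$.

*Step 6: conclusion.* Suppose that the partition is regular. Then $\Lambda_k\le\kappa^{6(k-j+2)}(\lambda_j+\sqrt\varepsilon)$ for $j\le k$. Also $\Delta_k\le2^{k-j}\Delta_j$. Since $m\ge\kappa^{12}$,
$$v_k\le m^{k-j+2}\min\{\Delta_j,(\lambda_j+\sqrt\varepsilon)^2\}\le2m^{k-j+2}\big(\varepsilon+\sqrt{\Delta_j}\,\lambda_j\big).$$
By (15) and (16), $v_k\mathbb P(\mathsf C_k)\lesssim\varepsilon\bar\varepsilon$. For an arbitrary partition, (11) still gives $v_k\mathbb P(\mathsf C_k)\le K\varepsilon$. Insert these bounds in (12)–(14), and average over the pilot sample using Lemma E.2. ∎

*Proof of Theorem E.1.* The value $\hat f(s,t,X_s)$ is a convex combination of the values at $2^{d+2}$ lattice points $(s_0,t_0,x_0)$. For each of them, $x_0$ is independent of the training set, and
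$$|f(s_0,t_0,x_0)-f(s,t,X_s)|\le C\varepsilon,\qquad\|x_0-X_{s_0}\|_q\le C_q\varepsilon.$$
The error at a lattice point is bounded, and it vanishes if $t_0\le s_0$. The events $|x_0|>\kappa$ and $|x_0-X_{s_0}|>\sqrt\varepsilon/2$ are negligible. Lemma E.3 and the Lipschitz property of $\Gamma_{s_0}$ give $\mathbb E\,\Gamma_{s_0}(x_0)^2\lesssim\varepsilon^2$.

Covering $B(0,\kappa)$ by cubes of diameter $\sqrt\varepsilon/2$ gives
$$\mathbb P\big(p_{s_0}(B(X_{s_0},\sqrt\varepsilon/2))<\varepsilon^{d-1}\big)\le\mathbb P(|X_{s_0}|>\kappa)+C\kappa^d\varepsilon^{d/2-1}\lesssim\varepsilon,$$
where we use $d\ge4$ for the second time. Proposition E.4 now bounds the mean squared error by
$$C\kappa^{C_0}\varepsilon^2\le CN^{-(2-C_0\gamma)/(d+1+13\gamma)}.$$
Since $C_0$ does not depend on $\gamma$, a sufficiently small $\gamma$ proves the theorem. ∎

### E.4 Realization by a Neural Jump ODE

**Corollary E.5.** *Under the assumptions of Theorem E.1, for every $\delta>0$,*
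$$c_0N^{-2/(d+1)}\le\mathcal R_N\le C_\delta N^{-2/(d+1)+\delta}.$$
*The upper bound is attained by an NJ-ODE whose weights are a function of the training set.*

*Proof.* The lower bound is Theorem B.1(i). For the upper bound, take $\operatorname{jumpNN}$ and $\operatorname{outputNN}$ to be the identity, as Herrera et al. do in their consistency proof.

The function $\hat f(s,t,x)-x$ is continuous, compactly supported in $x$, and at most $L\varepsilon^2$ in norm when $s=t$. Choose a smooth $F(s,t,x)$, compactly supported in $x$, that is uniformly within $\varepsilon$ of it.

Let the first layer of $f_\theta$ ignore the hidden state and apply the logistic sigmoid to each coordinate of $(x,s,t-s)$. In these coordinates, $\partial_tF$ extends continuously to a compact cube. Sigmoid networks approximate continuous functions uniformly on compact sets (Hornik et al., 1989). So one further hidden layer achieves $|f_\theta-\partial_tF|\le\varepsilon$ everywhere.

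The output $x+\int_s^tf_\theta$ is then uniformly within $C\varepsilon$ of $\hat f(s,t,x)$. Taking the first network with rational weights that has this property makes the choice measurable. Equality holds in (5), and the test dates are independent of the test path. Theorem E.1 completes the proof. ∎
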